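# Sub-Quadratic k-Medians for Every k in Trees with Small Integer Weights and Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-median problem in an undirected tree with $n$ nodes, when $k$ is part of the input. Suppose that the node weights and edge lengths are non-negative integers with sums $W$ and $L$, and let $N=n+\lceil\sqrt{WL}\,\rceil$. We solve the problem exactly in time $O(N^{1.772})$ for every $k$. For unweighted trees this is $O(n^{1.772})$, whereas the best published bound that we know of for unrestricted $k$ is $O(kn^2)$. The running time is $O(N\,\mathrm{polylog}(N))$ if $k$ or $N/k$ is polylogarithmic. For arbitrary non-negative real weights and lengths, we match the optimal cost in time $O(n\log^2 n)$ using $O(\log k)$ additional facilities.

## 1 Introduction

Let $T$ be an undirected tree with $n$ nodes. Every node $x$ carries a weight $w_x\ge0$ and every edge $e$ has a length $d_e\ge 0$. The distance between $x$ and $y$ is written $d_{xy}$. A non-empty set $F$ of nodes, called *facilities*, has $cost(F)=\sum_x w_x\min_{s\in F}d_{xs}$. The *$k$-median problem* asks for a set that attains $cost_k=\min\{cost(F):|F|\le k\}$. In this paper $k$ may be as large as $n$.

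**Trees.** The dynamic program of Kariv and Hakimi [12] takes time $O(k^2n^2)$, and Tamir [17] obtained $O(kn^2)$. Shah and Farach-Colton [16] solved in time $O(n\log n)$ the variant in which facilities are paid for and their number is unrestricted. They asked whether $k$-medians can also be found in sub-quadratic time.

Benkoczi, Bhattacharya, Chrobak, Larmore and Rytter [4] gave $O(n\,\mathrm{polylog}(n))$ algorithms for directed trees and balanced trees with $k$ fixed, and for all trees with $k=3$. Benkoczi and Bhattacharya [3] then obtained $O(n\log^{k+2}n)$ for all trees and fixed $k$. This bound exceeds $n^2$ already for $k=\log n$, and for $k$ proportional to $n$ Tamir's bound is cubic.

**Paths and convexity.** On a path the problem takes time $O(kn)$ [10]. There $cost_k$ is convex in $k$, so the limit on the number of facilities can be replaced by a price. Chi and Lian [6] recently achieved $O(n\log n)$ for unweighted points on a line and every $k$. In trees convexity fails. A star with a weightless center, three leaves of weight 1 and unit edges has costs $3,2,0$ for $k=1,2,3$.

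**Our results.** Suppose that the weights and lengths are non-negative integers with sums $W$ and $L$, and put $N=n+\lceil\sqrt{WL}\,\rceil$. Let $\omega$ be a constant such that $q\times q$ matrices can be multiplied with $O(q^\omega)$ arithmetic operations; one can take $\omega=2.38$ [7]. The notation $\tilde O$ hides powers of $\log N$.

We give two exact deterministic algorithms, with running times $O(kN\log^2N)$ and $\tilde O(N(N/k)^{\omega+1})$. For every $k$, the faster one takes time
$$\tilde O\big(N^{2-1/(\omega+2)}\big)=O(N^{1.772}).$$
Ordinary matrix multiplication gives $\tilde O(N^{9/5})$. We also compute the whole sequence $cost_1,\dots,cost_n$ in time $O(N^{1.872})$.

The bound $O(N^{1.772})$ answers the question of [16, 4], with no restriction on $k$, for unweighted trees. More generally, it does so for integer instances in which the average weight times the average length is at most $n^{1/4}$.

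For arbitrary weights and lengths we do not obtain an exact sub-quadratic algorithm. In that case we find, in time $O(n\log^2n)$, a set of at most $k+2\log_2k+O(1)$ facilities whose cost is at most $cost_k$.

**Our approach.** We first show that the failure of convexity is small. At a suitable price $\lambda$ per facility, the Lagrangian lower bound is within $O(\lambda\log k)$ of $cost_k$.

Next, an exchange argument gives a scale $q=O(N/k)$ with two properties. One can mark $O(N/q)$ nodes so that each facility of some optimal solution serves a marked node. Moreover, the interaction across a marked node is a product of two integers, a distance and a weight, and one of them is at most $q$. The tree thus shrinks to $O(N/q)$ pieces with $O(q)$ states on each boundary.

For small $k$ we run the undiscretized dynamic programming of [16, 4] on these pieces, keeping $O(q)$ lines in each cost function. For large $k$ the price is small, so all relevant costs lie in a narrow window. Partial solutions can then be combined by multiplying matrices of polynomials.

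Several ingredients have precedents. Combining two Lagrangian solutions is familiar from Jain and Vazirani [11]. The existence of a solution with $O(\log k)$ additional facilities can also be derived from Mestre's theorem on partial covers [14], through Kolen's totally balanced formulation [13], which has quadratically many rows. Mestre also gives a matching gap for covering problems. Our pieces are a weighted form of Frederickson's clusters [8]. Encoding small costs as exponents is standard [1], and windows around a convex estimate have been used for knapsack [2, 5].

## 2 Prices

Root $T$ at a node $r$, and let $T_u$ be the subtree rooted at $u$. We assume throughout that $cost_k>0$, since the other case is solved in linear time by contracting the edges of length 0. In this section the data are arbitrary non-negative reals, and arithmetic operations have unit cost.

For a *price* $\lambda\ge0$, let $\Phi(\lambda)=\min_F\{cost(F)+\lambda|F|\}$. A set attaining this minimum is *$\lambda$-optimal*, and the algorithm of [16] finds one in time $O(n\log n)$. Define the *excess* of a set $F$ and the *gap* of $k$ by
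$$ex_\lambda(F)=cost(F)+\lambda|F|-\Phi(\lambda),\qquad E(\lambda,k)=cost_k+\lambda k-\Phi(\lambda).$$
Both are non-negative.

**Lemma 1.** *In time $O(n\log^2n)$ one can find prices $0<\lambda<\lambda'\le(1+1/n)\lambda$, a $\lambda$-optimal set $F^+$ and a $\lambda'$-optimal set $F^-$ with $|F^-|\le k<|F^+|$. They satisfy $ex_\lambda(F^-)\le\lambda$.*

*Proof.* Call a price *low* if the algorithm of [16] returns more than $k$ facilities, and *high* otherwise. Sort, conceptually, the positive products $w_xd_e$ together with $0$ and $\infty$, and let $p<p'$ be consecutive values.

We claim that all prices $\lambda\in(n^2p,p')$ give the same number of facilities. Call $F$ *admissible* if every node $x$ can reach $F$ without using an edge $e$ with $w_xd_e\ge p'$. An inadmissible set is not $\lambda$-optimal, because adding the offending node saves more than $\lambda$. An admissible set costs at most $n^2p<\lambda$. So every $\lambda$-optimal set is an admissible set of minimum size, which proves the claim.

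The case $p=0$ shows that half the smallest positive product is low, as $cost_k>0$. The case $p'=\infty$ shows that $2n^2$ times the largest product is high. Add these two values to the positive products, and find by binary search adjacent values $a<a'$ with $a$ low and $a'$ high. The products form a matrix with sorted rows and columns, so one of a given rank can be selected in time $O(n)$ [9].

If $a'>4n^2a$, then by the claim $2n^2a$ and $a'/2$ are both low or both high. We then replace $(a,a')$ by $(a'/2,a')$ or by $(a,2n^2a)$, respectively. Now $O(\log n)$ bisections give $\lambda$ and $\lambda'$. Finally,
$$cost(F^-)+\lambda|F^-|\le\Phi(\lambda')\le cost(F^+)+\lambda'|F^+|\le\Phi(\lambda)+\lambda. \qquad\square$$

Let $\gamma(t)=\lfloor\log_2t\rfloor+4$.

**Lemma 2.** *Given non-empty sets $F,F'$ and an integer $t$ with $|F|\le t\le|F'|$, one can find in time $O(n\log n)$ a set $H$ with $|H|\le t+\gamma(t)$ and*
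$$cost(H)\le\Phi(\lambda)-\lambda\,(t-\gamma(t))+ex_\lambda(F)+ex_\lambda(F').$$

*Proof.* Put $g(U)=|F'\cap U|-|F\cap U|$ and $\tau=t-|F|$. We first construct a set $U$ with $g(U)=\tau$, and a non-empty set $S$ of at most $\gamma(t)$ nodes that touches every edge leaving $U$.

Let $u$ be a deepest node with $|F'\cap T_u|\ge t$. Start from $Z=\{u\}$ and add subtrees of children of $u$ until $|F'\cap Z|\ge t$. Then $g(Z)\ge\tau$, and $Z$ has at most $3t$ nodes of $F\cup F'$. Set $U=\emptyset$ and $S=\{u\}$. We maintain that $Z$ is connected and disjoint from $U$, that $g(U)\le\tau\le g(U\cup Z)$, and that $S$ touches all edges leaving $U$ or $Z$.

While $g(U)<\tau$, choose $z\in Z$ so that each component of $Z-z$ has at most half of the nodes of $Z\cap(F\cup F')$. Add $z$ to $S$ and to $U$. This raises $g(U)$ by at most 1. Then add the components to $U$ one at a time, stopping if $g(U)=\tau$. If a component would raise $g(U)$ above $\tau$, make it the new $Z$ instead and begin a new round. There are at most $\log_2(3t)+1$ rounds, so $|S|\le\gamma(t)$.

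Now let
$$H=(F'\cap U)\cup(F\setminus U)\cup S,\qquad H'=(F\cap U)\cup(F'\setminus U)\cup S.$$
A path that enters or leaves $U$ meets $S$. Thus a node of $U$ is no farther from $H$ than from $F'$, and no farther from $H'$ than from $F$. Outside $U$ the same holds with $F$ and $F'$ exchanged. Hence
$$cost(H)+cost(H')\le cost(F)+cost(F').$$
We have $|H|\le t+\gamma(t)$ and $|H'|\le|F|+|F'|-t+\gamma(t)$. Substituting $cost(H')\ge\Phi(\lambda)-\lambda|H'|$ completes the proof. $\square$

**Theorem 1.** *Let the weights and lengths be non-negative reals.*

(a) *A set of at most $k+2\log_2k+O(1)$ facilities with cost at most $cost_k$ can be found in time $O(n\log^2n)$.*

(b) *The price of Lemma 1 satisfies $E(\lambda,k)\le(2\gamma(k)+1)\lambda$.*

*Proof.* (a) Let $t$ be the least integer with $t-\gamma(t)\ge k+1$. If $|F^+|<t$, return $F^+$. Otherwise apply Lemma 2 to $F^-,F^+,t$. In both cases the cost is at most $\Phi(\lambda)-\lambda k\le cost_k$.

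(b) Let $t=k-\gamma(k)$. If $t\ge|F^-|$, Lemma 2 gives at most $k$ facilities of cost at most $\Phi(\lambda)-\lambda(k-2\gamma(k))+\lambda$. Otherwise $F^-$ itself meets this bound. $\square$

The logarithm cannot be removed from a comparison with the Lagrangian bound.

**Theorem 2.** *For every large $h$ there are a tree with $\Theta(2^h)$ nodes, unit lengths and weights at most 6, and a number $k=\Theta(2^h)$, such that $cost_{k+\lfloor h/50\rfloor}>\Phi(\lambda)-\lambda k$ for all $\lambda\ge0$.*

*Proof.* Take a complete binary tree of height $h$ and call its nodes *sites*. A site of degree $i$ gets weight $5-i$. Subdivide each edge by a node of weight 2, and attach to each site a new leaf of weight 6.

Consider the price 5. Adding a missing new leaf to a set lowers its excess by at least 1. Once all new leaves are present, removing a subdivision node raises the cost by at most 4, so it also lowers the excess by at least 1.

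When neither step applies, the set is described by the indicators $x_v$ of its sites. Up to an additive constant, its excess is the sum over the original edges $uv$ of $x_u+x_v+2(1-x_u)(1-x_v)$. So the excess equals the number of these edges with $x_u=x_v$, and the two proper 2-colorings are 5-optimal. Put $a_i=\sum_{l=0}^i(-2)^l$. The sizes $k_1<k_2$ of these two sets differ by $|a_h|\ge2^{h-1}$.

Any coloring arises from a proper one by complementing, from the top down, the subtrees below its monochromatic edges. Each such step changes the size by some $\pm a_i$, and the earlier steps change it by $\pm a_0$. Hence a set of excess at most $e=\lfloor h/10\rfloor$ has one of at most $2\binom{2h+2+e}{e}=O(2^{0.6h})$ sizes.

Some $k'\in[k_1+h,k_2]$ is not among these sizes. For $k=k'-\lfloor h/50\rfloor$ we get
$$cost_{k'}>\Phi(5)-5k'+h/10\ge\Phi(5)-5k.$$
Since $k_1\le k\le k_2$ and $\Phi(\lambda)\le\Phi(5)+(\lambda-5)k_i$ for $i=1,2$, the right side is at least $\Phi(\lambda)-\lambda k$. $\square$

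## 3 Junction Decomposition

From now on the data are non-negative integers, and we count operations on words of $O(\log N)$ bits. Inserting a weightless node at distance 0 from an existing node changes neither $cost_k$ nor $\Phi$. We use such nodes to make $T$ binary, with at most $2n$ nodes.

**Mass.** Let $\ell_x$ be the length of the edge above $x$, with $\ell_r=0$, and let $\sigma=\lceil\sqrt{WL}\,\rceil$. The *mass* of $x$ is
$$m_x=1+\sigma w_x/W+\sigma\ell_x/L.$$
Write $w(K)$, $\ell(K)$ and $m(K)$ for sums over a set $K$. Then $m(T)\le2N$, and the inequality of arithmetic and geometric means gives
$$w(K)\,\ell(K)\le m(K)^2/4.\tag{1}$$

For $b>0$, traverse $T$ bottom-up. Whenever the remaining subtree of a node has mass above $b$, mark the node and detach its subtree. Finally mark $r$. The marked set $M_b$ has at most $1+m(T)/b$ nodes, and every component of $T-M_b$ has mass at most $b$.

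**Lemma 3.** *The price of Lemma 1 is at most $4(N/k)^2$.*

*Proof.* Take $b=2m(T)/k$, so that $|M_b|\le1+k/2$. Each node of a component $K$ is within distance $\ell(K)$ of $M_b$. By (1), $cost(M_b)\le b\,m(T)/4\le2N^2/k$. Since $F^+$ is $\lambda$-optimal, $\lambda(k+1)\le 2N^2/k+\lambda(1+k/2)$. $\square$

**Pieces.** A *scale* is a power of two $q$ with $1\le q\le2N$. Its *junctions* are the nodes of $M_{q/2}$ and their lowest common ancestors. Subdivide each edge, at each end that is a junction, by a weightless node at distance 0 from that junction.

The components left by deleting the junctions are called *links*. A link has one junction directly above it. It has at most one directly below, since junctions are closed under lowest common ancestors. If it has none, attach a weightless dummy junction to its top node by an edge of length 0.

Junctions and links are the *pieces*. There are $O(N/q)$ of them, each has $O(q)$ nodes, and they form a rooted binary tree. The edges between pieces are *seams*, and all seams have length 0. The path that joins the two seams of a link is its *spine*.

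**Plans.** A *plan* cuts at most one spine edge in each link, and places one facility in each resulting component, or *cell*. Its cost is that of serving every node from the facility of its own cell. A plan with $k$ cells costs at least $cost_k$, and we call it *perfect* if equality holds.

Every seam lies inside a cell. Its *distance* is the distance to the facility of that cell. Its *load* is the total weight of the nodes that cross it on the way to this facility.

Let $\mu$ be the largest value of $cost(F)-cost(F\cup\{y\})$ over all optimal $k$-median sets $F$ and all nodes $y$. Then $1\le\mu\le WL$. The *right scale* is the one with $q/2<\sqrt\mu\le q$. Our algorithms do not know it, and will try the scales in turn.

**Lemma 4.** *At the right scale:*

(a) *A perfect plan exists, and there are at least $k$ junctions. In particular, $q=O(N/k)$.*

(b) *In every perfect plan, a seam with distance $\alpha$ and load $f$ satisfies $\alpha f\le q^2$.*

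*Proof.* (a) Take $F$ and $y$ attaining $\mu$. In the tree before subdivision, assign each node to its nearest facility, breaking ties by a fixed order of $F$. We have $|F|=k$ and every facility is used, since otherwise there would be room to add $y$. If $x$ is assigned to $s$, so is every node between them. This divides the tree into $k$ connected cells, each containing its facility.

Suppose that the cell of $s$ contains no junction. Then it lies in a component $K$ of $T-M_{q/2}$. The node $z$ directly above $K$ is assigned to some $s'\ne s$, and $d_{zs'}\le d_{zs}\le\ell(K)$. So every node of $K$ is within $2\ell(K)$ of $s'$. Adding $y$ to $F$ saves $\mu$. By (1), removing $s$ afterwards loses at most $2w(K)\ell(K)\le q^2/8<\mu$. This contradicts the optimality of $F$.

Thus every cell contains a junction. Put each subdivision node in the cell of its junction, and each dummy junction in the cell of its parent. No seam is cut. Every node of a link belongs to the cell of the junction above it or to that of the junction below it. Therefore at most one edge of the link is cut, and this edge is on the spine.

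(b) The facilities of a perfect plan form an optimal set. One more facility at the seam saves at least $\alpha f$, so $\alpha f\le\mu$. $\square$

## 4 Few Facilities

**Cost functions.** Fix a scale, and let $u$ be the top node of a piece. A *partial plan* for $T_u$ is defined like a plan, except that the cell of $u$ may have no facility. Its *order* is its number of facilities. Its *signature* is a pair of one of two kinds.

- If the cell of $u$ has no facility, the signature is the *demand* $(f,c)$. Here $f$ is the weight of that cell, and $c$ is the cost of $T_u$ when the nodes of that cell travel to $u$.
- Otherwise it is the *offer* $(\alpha,c)$. Here $\alpha$ is the distance from $u$ to the facility of its cell, and $c$ is the cost of $T_u$.

For each order $j\le k$ we store a list $P^j_u$ of demands and a list $C^j_u$ of offers. Every stored pair is the signature of a partial plan, which can be recovered through pointers. A list $A$ defines the lower envelope
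$$A(x)=\min\{c+xy:(y,c)\in A\},\qquad x\ge0.$$

To *trim* $A$, keep one pair attaining $A(x)$ for each integer $x\in[0,q]$. Also keep the cheapest pair with first coordinate $y$, if there is one, for each integer $y\in[0,q]$. At most $2q+2$ pairs remain.

**Recurrence equations.** For each piece we build lists with the same envelopes as the set of all signatures obtainable from the stored pairs of its children.

*Junctions.* A junction $u$ alone has the demand $(w_u,0)$ of order 0 and the offer $(0,0)$ of order 1. Merge these with the lists of its children, one child at a time, adding the orders. Two demands $(f,c)$ and $(f',c')$ give the demand $(f+f',c+c')$. An offer $(\alpha,c)$ and a demand $(f,c')$ give the offer $(\alpha,c+c'+\alpha f)$. Two offers cannot be merged.

For two demand lists it suffices to add their envelopes. For an offer it suffices to evaluate the other envelope at $\alpha$. So each pair of orders produces $O(q)$ signatures.

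*Links.* Let $K$ be a link whose spine runs from its top node $u$ down to $v$, and let $P^j,C^j$ be the lists of the junction below it. The $i$-th spine edge divides $K$ into an upper part $K_i$ and a lower part $\bar K_i$. Write $\Delta(Y,s)=\sum_{x\in Y}w_xd_{xs}$.

If edge $i$ is cut, the cell just below it has its facility either beneath the link or in $\bar K_i$. The best cost below the cut is therefore
$$X^j_i=\min\Big\{C^j\big(w(\bar K_i)\big)+\Delta(\bar K_i,v),\ \ \min_{s\in\bar K_i}\big[P^{j-1}(d_{sv})+\Delta(\bar K_i,s)\big]\Big\}.\tag{2}$$
If $u$ is served from $s\in K$, the link is either uncut or cut below $s$. The best cost is
$$Y^j_s=\min\Big\{P^{j-1}(d_{sv})+\Delta(K,s),\ \ \min_{i:\,s\in K_i}\big[X^{j-1}_i+\Delta(K_i,s)\big]\Big\}.\tag{3}$$
The new lists are
$$P^j_u=\big\{(f+w(K),\ c+fd_{uv}+\Delta(K,u)):(f,c)\in P^j\big\}\ \cup\ \big\{(w(K_i),\ X^j_i+\Delta(K_i,u))\big\}_i,$$
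$$C^j_u=\big\{(\alpha+d_{uv},\ c+\alpha w(K)+\Delta(K,v)):(\alpha,c)\in C^j\big\}\ \cup\ \big\{(d_{su},\ Y^j_s)\big\}_{s\in K}.$$
An empty minimum is infinite, and pairs of infinite cost are omitted.

**Algorithm FewFacilities**

1. For each scale $q$, construct the pieces.
2. Process the pieces bottom-up, building their lists for $j=0,\dots,k$ and trimming them.
3. Return a plan attaining the least value of $C^k_r(0)$ over all scales.

**Lemma 5.** *At the right scale, $C^k_r(0)=cost_k$.*

*Proof.* We maintain a perfect plan $\Pi$, starting with the one from Lemma 4(a). The invariant concerns each processed piece that has no processed parent: the signature of $\Pi$ at its top node is in the stored list.

Consider the next piece, with top node $u$. Let $A$ be its untrimmed list of the kind and order that $\Pi$ has at $u$. For a demand, let $x$ be the distance from $u$ to its facility in $\Pi$. For an offer, let $x$ be the weight of the part of its cell outside $T_u$.

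Replacing $\Pi$ inside $T_u$ by a partial plan of the same kind and order, with signature $(y,c)$, gives a plan with $k$ cells. Its cost is $c+xy$ plus a quantity that does not depend on the replacement. By the invariant and the construction of $A$, a pair attaining $A(x)$ is at least as good as the signature of $\Pi$. It therefore gives another perfect plan.

Lemma 4(b), applied to that plan, shows that $x\le q$ or $y\le q$. (At the root, $x=0$.) In either case some pair attaining $A(x)$ survives trimming. Use it to modify $\Pi$. The signatures in subtrees disjoint from $T_u$ do not change, so the invariant is restored. At the root it gives the lemma. $\square$

**Running time.** Only the inner minima in (2) and (3) need care. Every path between $K_i$ and $\bar K_i$ uses edge $i$. Hence there are numbers $a_i,a'_i$, independent of $s$, with
$$\Delta(\bar K_i,s)=\Delta(K,s)-w(K_i)\,d_{su}+a_i\quad\text{for }s\in\bar K_i,$$
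$$\Delta(K_i,s)=\Delta(K,s)-w(\bar K_i)\,d_{sv}+a'_i\quad\text{for }s\in K_i.$$
These numbers, and all values $\Delta(K,s)$, are computed by traversals of $K$ in linear time.

So (2) evaluates at $w(K_i)$ an envelope of lines indexed by $s$, and (3) evaluates at $d_{sv}$ an envelope of lines indexed by $i$. As we move up the spine, both sets of lines only grow. Insertions and evaluations take logarithmic time [15]. A link thus takes time $O(kq\log N)$.

Consider a junction whose two child subtrees have $t_1$ and $t_2$ pieces. Their orders are at most $t_1$ and $t_2$, so there are $O(\min(k,t_1)\min(k,t_2))$ pairs of orders. Each takes time $O(q\log N)$, including trimming. Over a binary tree with $t$ vertices these products sum to $O(kt)$, as in Tamir's analysis [17]. Other junctions have $O(k)$ pairs of orders. Since $t=O(N/q)$, each of the $O(\log N)$ scales takes time $O(kN\log N)$.

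**Theorem 3.** *For non-negative integer weights and lengths, Algorithm FewFacilities finds a $k$-median in time $O(kN\log^2N)$.*

## 5 Many Facilities

The preceding algorithm carries up to $k$ orders through each link. To avoid this, we will combine long chains of pieces in a balanced way. This requires a description of a seam that can be used from both of its sides.

**States.** Fix a scale $q$. A *state* of a seam consists of a direction, which tells on which side the facility lies, a kind, which is *distance* or *load*, and an integer value in $[0,q]$. There are $4(q+1)$ states. A seam is an *outlet* of the piece on the side of the facility, and an *inlet* of the other piece.

Given states for the seams of a piece, a *local plan* cuts at most one spine edge, leaving one or two local cells. Each local cell must have exactly one *source*: either a facility and no inlet, or a single inlet and no facility.

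For a node or outlet $x$ of a local cell, let $\delta(x)$ be its distance to the source. If the source is a distance inlet, add the value of that inlet to $\delta(x)$. We impose two rules.

(i) A distance outlet $e$ has value $\delta(e)$, and the source of its cell is not a load inlet.

(ii) The value of a load inlet equals the weight of its local cell plus the values of the outlets of that cell.

The local plan is charged $w_x\delta(x)$ for each of its nodes $x$, and $f\delta(e)$ for each load outlet $e$ of value $f$.

A *labeling* of a union $Y$ of pieces assigns a state to every seam touching $Y$ and a local plan to every piece of $Y$. Its *term* is $(j,c)$, where $j$ is the number of facilities and $c$ is the total charge.

**Lemma 6.** (a) *If a labeling of $Y$ has term $(j,c)$, then its $j$ facilities, together with one facility at each seam leaving $Y$, serve $Y$ at cost at most $c$.*

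(b) *At the right scale, some labeling of $T$ has term $(k,cost_k)$.*

*Proof.* (a) From a node $x\in Y$, go to the source of its local cell. If it is an inlet, cross it and repeat. Since $T$ is a tree and each seam has one direction, this route ends at a facility or at a seam leaving $Y$. By (i), all load seams on the route precede all distance seams.

Induction from the end of the route, using (i), shows that the value of a distance seam is at least the length of the rest of the route. Induction in the opposite direction, using (ii), shows that the value of a load seam is at least the total weight of the nodes routed through it.

We can therefore allot to $x$ the charge $w_x\delta(x)$, and a share $w_x\delta(e)$ of the charge for each load outlet $e$ on its route. These amounts add up to at least $w_x$ times the length of the route.

(b) Take a perfect plan. Label a seam with its distance if that is at most $q$, and with its load otherwise. In the second case the load is at most $q$, by Lemma 4(b). Distances do not decrease as we move away from a facility, so (i) and (ii) hold. All values are the true ones, so the inequalities in the proof of (a) are equalities. $\square$

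**Tables and windows.** A *cluster* is a connected union of pieces with at most one seam leaving it upwards and at most one downwards. Its *table* is a matrix indexed by the states of these two seams. A missing seam gives a single row or column. Each entry holds terms of labelings with the given states, at most one for each $j$. When two terms have the same $j$, we keep the cheaper.

Let $\lambda\ge0$ and $R\ge E(\lambda,k)+2\lambda$. After computing the table of a cluster $Y$, let $\beta_Y$ be the least value of $c+\lambda j$ in the whole table. We *narrow* the table by deleting all terms with $c+\lambda j>\beta_Y+R$. A scale is abandoned if a table is empty.

**Lemma 7.** *Let $(j^*,c^*)$ be the term of the restriction to a cluster $Y$ of the labeling from Lemma 6(b). Then $c^*+\lambda j^*\le\beta_Y+R$.*

*Proof.* Inside $Y$, take the facilities of a labeling that attains $\beta_Y$. Outside $Y$, take those of the labeling from Lemma 6(b). Add a facility at each of the at most two seams leaving $Y$. Seams have length 0, so Lemma 6(a) applies both to $Y$ and to its complement. It gives
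$$\Phi(\lambda)\le\beta_Y+(cost_k-c^*)+\lambda(k-j^*)+2\lambda.$$
Rearranging, $c^*+\lambda j^*\le\beta_Y+E(\lambda,k)+2\lambda$. $\square$

To *join* two clusters, one directly above the other, we add terms whose states agree on the common seam.

**Lemma 8.** *Two narrowed tables, for clusters with $t$ pieces in total, can be joined in time $\tilde O(q^\omega t(R+1))$.*

*Proof.* Let the clusters be $Y$ and $Y'$, and let $Q=\lfloor2R\rfloor+1$. Replace each entry by the polynomial $\sum z^jy^{\,c\bmod Q}$, summed over its terms, and multiply the two matrices. The coefficients are non-negative, so nothing cancels. For each entry and each $j$, the product shows exactly which residues modulo $Q$ occur as sums of costs.

For a given $j$, every such sum lies in the interval
$$[\,\beta_Y+\beta_{Y'}-\lambda j,\ \ \beta_Y+\beta_{Y'}-\lambda j+2R\,].$$
Its length is less than $Q$, so each residue determines its sum, and we can select the smallest.

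The polynomials have degree $O(t)$ in $z$ and $O(Q)$ in $y$. By Kronecker substitution they can be packed into integers of $\tilde O(tQ)$ bits. The product takes $O(q^\omega)$ operations on such integers, each done in nearly linear time. $\square$

**The algorithm.** Divide the tree of pieces into heavy paths, by continuing from each piece to a child with the largest subtree. The other child, if there is one, is *light*.

**Algorithm ManyFacilities**

1. Compute $\lambda$ by Lemma 1, and set $R=(2\gamma(k)+3)\lambda$.
2. For each scale with at least $k$ junctions, process the heavy paths bottom-up:
   - combine each piece on the path with the table of its light subtree, if any;
   - join the resulting clusters in a balanced binary order;
   - narrow every table as soon as it is computed.
3. Over all these scales, return the facilities of the cheapest term with $j=k$ in the table of $T$.

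By Lemma 6(a), every term of $T$ with $j=k$ gives a feasible set whose cost is at most the charge. By Theorem 1(b), $R\ge E(\lambda,k)+2\lambda$.

At the right scale, consider the labeling of Lemma 6(b). By induction on the clusters, each table has a term with the same boundary states and the same $j$ as this labeling, and with no greater charge. Indeed, combining and joining produce such a term, and Lemma 7 shows that narrowing keeps it. The output is therefore optimal. Its facilities are recovered top-down, by scanning the states of the common seam and the splits of $j$ at each join.

**Running time.** Every scale tried has $q=O(N/k)$, because there are $O(N/q)$ junctions.

The table of a link takes time $O(q^3)$. With no cut, we try all pairs of states and all choices of a facility. With a given cut, the two local cells are independent. We find the best source of each for each state of its seam, and then combine all pairs of states. Each trial takes constant time with the sums $\Delta$ of Section 4.

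Combining a junction with a light subtree of $t$ pieces takes time $O(q^3t)$, by trying all triples of states. A piece lies in $O(\log N)$ light subtrees, so it takes part in $O(\log^2N)$ joins. By Lemma 8, one scale takes time
$$\tilde O\big((N/q)\,(q^3+q^\omega(R+1))\big).$$
Lemma 3 gives $R=\tilde O((N/k)^2)$. We have proved the following.

**Theorem 4.** *For non-negative integer weights and lengths, Algorithm ManyFacilities finds a $k$-median in time $\tilde O(N(N/k)^{\omega+1})$.*

Use Theorem 3 when $k\le N^{(\omega+1)/(\omega+2)}$, and Theorem 4 otherwise. This gives the main result.

**Theorem 5.** *Let $T$ be an undirected tree with $n$ nodes whose weights and lengths are non-negative integers with sums $W$ and $L$, and let $N=n+\lceil\sqrt{WL}\,\rceil$. For every $k$, a $k$-median of $T$ can be found deterministically in time $\tilde O(N^{2-1/(\omega+2)})=O(N^{1.772})$. If the weights and lengths are bounded by a constant, the time is $O(n^{1.772})$.*

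**All values of $k$.** One price can serve many values of $k$ at once.

**Theorem 6.** *Under the assumptions of Theorem 5, all of $cost_1,\dots,cost_n$ can be computed in time $\tilde O(N^{2-1/(2\omega+3)})=O(N^{1.872})$.*

*Proof.* We need only consider $j$ with $cost_j>0$. The lists of order $j$ in Section 4 do not depend on $k$. So one run of that algorithm gives $cost_j$ for all $j\le\kappa_0=N^{(2\omega+2)/(2\omega+3)}$, within the stated time.

Divide the remaining $j$ into ranges contained in intervals $[\kappa,2\kappa]$ with $\kappa\ge\kappa_0$. For one range put $\Lambda=4(N/\kappa)^2$, $s=\lceil\sqrt\kappa\,\rceil$ and $\eta=\Lambda/s$. Let $\lambda_j\le\Lambda$ be the price that Lemma 1 would give for $j$. Choose $O(s)$ checkpoints at most $s$ apart, including both ends of the range. The *test prices* are the prices of the checkpoints and the multiples of $\eta$ in $[0,\Lambda]$.

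We claim that every $j$ in the range has a test price $\lambda$ with $E(\lambda,j)=O(\Lambda\log N)$. For any $i$ and $\lambda$, the definition of $E$ and the inequality $E(\lambda_j,i)\ge0$ give
$$E(\lambda,j)\le E(\lambda,i)+E(\lambda_j,j)+(\lambda-\lambda_j)(j-i).\tag{4}$$
Let $a\le j\le b$ be the nearest checkpoints. If $\lambda_j$ is within $3\eta$ of $\lambda_a$ or $\lambda_b$, apply (4) with that checkpoint and its price, and use Theorem 1(b).

Otherwise, note that raising the price never increases the size of an optimal set, and that $\lambda'-\lambda\le\Lambda/n\le\eta$ in Lemma 1. Hence $\lambda_b-\eta\le\lambda_j\le\lambda_a+\eta$, and in the present case $\lambda_b+3\eta<\lambda_j<\lambda_a-3\eta$. The multiple $\lambda$ of $\eta$ nearest to $\lambda_j$ then lies in $(\lambda_b+\eta,\lambda_a)$. So a $\lambda$-optimal set has size $i\in[a,b]$, and $E(\lambda,i)=0$. Now (4) and Theorem 1(b) prove the claim.

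For each of the $O(s)$ test prices, run step 2 of ManyFacilities on all scales with at least $\kappa$ junctions. Take $R=O(\Lambda\log N)$ large enough for the claim to give $R\ge E(\lambda,j)+2\lambda$. By Lemmas 6 and 7, the cheapest term found for $j$ equals $cost_j$. The range takes time $\tilde O(\sqrt\kappa\,N(N/\kappa)^{\omega+1})$, which is $\tilde O(N\kappa_0)$ for $\kappa\ge\kappa_0$. $\square$
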